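# The Limit of the Linear Part in Lipschitz-Constrained Least Squares Estimation of NARX Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A NARX model with a linear part and an $L$-Lipschitz part can be estimated by quadratic programming. If $L$ exceeds the true Lipschitz constant $L_0$, the linear part is not identifiable. It is shown here that its estimate nevertheless converges in probability to a deterministic limit, for any number of regressors. The data are assumed to be stationary and $\beta$-mixing, with independent noise of finite, nonzero variance. The regressors must have a density, a moment of order above two and no ties, and open loop operation is assumed if there is only one regressor.

The limit is selected by the noise. It uniquely maximizes a strictly concave functional of the gradient of the true predictor, and the same functional gives the exact leading term of the overfit. As a consequence, the asymptotic error of the linear part is at most $L_0$, however large $L$ is. If the regressors have convex support, or if $L\ge 2L_0$, the coefficient of every regressor that enters linearly is estimated consistently.

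**Keywords:** System identification, NARX systems, identifiability, Lipschitz regression, homogenization

## 1 Introduction

Models of nonlinear autoregressive systems with exogenous inputs (NARX systems) are often built as a linear model plus a flexible correction. Roll et al. (2005) proposed to let the correction be any $L$-Lipschitz function and to fit both parts by least squares, which is a quadratic programming (QP) problem. Without the linear part, the estimator appears in Bertsimas et al. (1999).

One motive for the method was robustness, since a small nonlinearity can move an ordinary linear least squares estimate a long way (Enqvist and Ljung, 2004; Mäkilä, 2005). Roll et al. (2005) proved that the sum of the two parts is consistent, and saw in simulations that the linear part can improve on linear least squares. They also explained why their theorem does not cover this part. If $L$ is larger than the true constant $L_0$, a linear function can be moved from one part to the other, and a whole ball of parameter vectors describes the system exactly.

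We will show that the noise removes this ambiguity. Different parameter vectors leave the Lipschitz part different amounts of room for fitting noise, and the estimator chooses the one that leaves the most. Under the assumptions of Section 2, the linear estimate converges to the unique maximizer, among the exact descriptions of the system, of
$$\int p(x)^{\gamma}\,\psi\big(|\nabla f_0(x)-\theta|/L\big)\,dx .$$
Here $f_0$ is the true predictor, $p$ is the density of the $n$ regressors, $\gamma=\max(1/3,1-1/n)$, and $\psi$ is strictly concave and decreasing. The limit is thus a center of the local linearizations of the system, and this gives the robustness that the method was designed for.

Recent work on Lipschitz least squares concerns rates for the predictor, with independent data and no linear part (Schmidt-Hieber and Zamolodtchikov, 2024; Peng, 2026; Wang, 2026). The closest is Wang (2026), who uses the expected gain from fitting noise, as a concave function of the true predictor, to obtain sharp orders of risk and bias. Orders of magnitude cannot locate the linear part, since the competing parameter vectors give gains of the same order. The exact constant is needed, as a function of the system. We know of no earlier result showing that the linear part converges.

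Fitting noise with a Lipschitz function is dual to random Euclidean matching (Ajtai et al., 1984). For $n\ge3$, limits of matching costs are studied by Goldman and Trevisan (2021), and their independence of boundary conditions by Huesmann and Wachtel (2026). The planar constants were found by Armegioiu et al. (2026), to whom the connection with a self-similar Monge–Ampère flow is due. Our problem also involves a prescribed slope, a quadratic term and regressors that depend on past noise, and it requires strict concavity in the slope. Direct proofs are therefore given.

## 2 NARX Identification

Consider the system
$$y(t)=\theta_0^T\varphi(t)+r_0(\varphi(t))+e(t)=f_0(\varphi(t))+e(t),\tag{1}$$
where $\varphi(t)\in\mathbb R^n$ contains past outputs and inputs. Let $\mathrm{Lip}_K$ be the set of functions on $\mathbb R^n$ that are $K$-Lipschitz in the Euclidean norm $|\cdot|$. The estimate $\hat\theta_N$ is obtained from any solution of
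$$\begin{array}{ll}\underset{\theta,\rho}{\text{minimize}}&\frac1N\sum_{t=1}^N\big(y(t)-\theta^T\varphi(t)-\rho(t)\big)^2\\ \text{subject to}&\rho(t)-\rho(s)\le L|\varphi(t)-\varphi(s)|,\quad 1\le s,t\le N.\end{array}\tag{2}$$
The optimal value is denoted by $V_N$. Since Lipschitz functions can be extended, (2) is a minimization over pairs $(\theta,h)$ with $h\in\mathrm{Lip}_L$ and $\rho(t)=h(\varphi(t))$.

The following assumptions are used throughout.

- **A1.** The process $(\varphi(t),e(t))$ is strictly stationary, and its $\beta$-mixing coefficients satisfy $\beta(k)\to0$. No rate is required.
- **A2.** The noise $e(t)$ has mean zero and variance $\sigma^2\in(0,\infty)$, and is independent of $\{\varphi(s),e(s-1):s\le t\}$. If $n=1$, the processes $e$ and $\varphi$ are independent.
- **A3.** The vector $\varphi(t)$ has a density $p$, $\mathrm E|\varphi(t)|^\nu<\infty$ for some $\nu>2$, and $\Pr(\varphi(t)=\varphi(s))=0$ for $s\ne t$.
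- **A4.** $r_0\in\mathrm{Lip}_{L_0}$ with $L_0<L$.

For $n\ge2$, these allow both autoregression and feedback. Let $\Phi$ be the support of $\varphi(t)$, and put
$$g_\theta(x)=f_0(x)-\theta^Tx,\qquad \Theta=\{\theta: g_\theta\text{ is $L$-Lipschitz on }\Phi\}.$$
The set $\Theta$ is compact and convex, and it contains the ball of radius $L-L_0$ around $\theta_0$. Every point in it gives an exact description of the system.

To describe the point that (2) selects, we define a function $\Psi$ on the open unit ball. Call $v$ *admissible* for an open set $A$ and a slope $a$ if $v=0$ outside $A$ and $v(x)+a^Tx$ is 1-Lipschitz.

- For $n\ge3$, let $(x_i)$ be a Poisson process of unit intensity, with independent marks $e_i$ distributed as $e(t)/\sigma$. Let $Z(A,a)$ be the maximum of $\sum_i e_iv(x_i)$ over admissible $v$, and put $\Psi(a)=\lim_{R\to\infty}R^{-n}\mathrm EZ((0,R)^n,a)$.
- For $n=2$, let $\Psi$ be the radial concave solution, constructed in Section 3.3, of
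$$\det D^2\Psi=\Psi^{-2}\ \text{ for }|a|<1,\qquad\Psi=0\ \text{ for }|a|=1.\tag{3}$$
- For $n=1$, let $W$ be a Brownian motion and let $Z^-(R,a)$ be the maximum of $\int_0^Rv\,dW-\frac12\int_0^Rv^2$ over $v$ admissible for $(0,R)$ and $a$. Put $\Psi(a)=\lim_{R\to\infty}R^{-1}\mathrm EZ^-(R,a)$.

In each case $\Psi$ will be shown to be finite, nonnegative, radial and strictly concave. Hence $\Psi(a)=\psi(|a|)$ with $\psi$ strictly decreasing, and $\Psi$ extends continuously to the closed ball. The normalizations are as follows.

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $\gamma$ | $1/3$ | $1/2$ | $1-1/n$ |
| $b_N$ | $(\sigma^4L^2N)^{1/3}$ | $\sigma L\sqrt{N\log N/(8\pi)}$ | $\sigma LN^{1-1/n}$ |

Finally, define
$$H(\theta)=\int_\Phi p(x)^\gamma\,\Psi\Big(\frac{\nabla f_0(x)-\theta}{L}\Big)dx,\qquad\theta\in\Theta.\tag{4}$$
The argument of $\Psi$ is in the closed unit ball almost everywhere, because Lipschitz functions that agree on $\Phi$ have the same gradient almost everywhere on $\Phi$. Hölder's inequality on dyadic shells and A3 give $\int p^\gamma<\infty$. Theorem 3.1 will show that $\hat\theta_N$ converges to the maximizer of $H$.

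## 3 Convergence

Dividing $y$ by $\sigma$ and multiplying $\varphi$ by $L/\sigma$ reduces the problem to $\sigma=L=1$, which is assumed in Sections 3.1–3.4. The lag structure of $\varphi$ is never used. Write $P(B)=\int_Bp$ and
$$S_N(v)=\sum_{t=1}^Ne(t)v(\varphi(t)),\quad\|v\|_N^2=\sum_{t=1}^Nv(\varphi(t))^2,\quad G_N(v)=S_N(v)-\tfrac12\|v\|_N^2 .$$
Then
$$NV_N=\sum_{t=1}^Ne(t)^2-2\max_{\theta,\ h\in\mathrm{Lip}_1}G_N(h-g_\theta).\tag{5}$$
For deterministic $v$, the terms of $S_N(v)$ are martingale differences, so
$$\mathrm E|S_N(v)|^2=N\int|v|^2p.\tag{6}$$
Constants $c$ and $C$ never depend on $N$. The set $D$ is always a cube $[-2^d,2^d]^n$, with $d$ a positive integer.

### 3.1 Preliminaries

The first lemma uses the Fourier argument of Bobkov and Ledoux (2021).

**Lemma 3.1**
*Let $Q$ be a cube of side $\ell$, let $B\subset Q$ be measurable, and put $m=NP(B)$ and*
$$Y(Q,B)=\sup\{|S_N(1_Bv)|:v\in\mathrm{Lip}_1,\ |v|\le\ell\text{ on }Q\}.$$
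*Then $\mathrm EY\le C\ell m^\gamma$ for $n\ge3$, $\mathrm EY\le C\ell\sqrt{m\log(2+m)}$ for $n=2$, and $\mathrm EY^2\le C\ell^2m$ for $n=1$. For $n=1$, also*
$$\mathrm E\sup_{v\in\mathrm{Lip}_K}G_N(1_Bv)\le C_K(\ell^2m)^{1/3}+\min(1,m).\tag{7}$$

**Proof:** For the bounds on $Y$, take $\ell=1$ and extend $v|_Q$ by reflection to a 2-periodic function. Its Fourier coefficients satisfy $\sum_k(1+|k|^2)|\hat v_k|^2\le C$. Gaussian smoothing at scale $\delta$ changes $v$ by at most $C\delta$. Hence
$$Y\le C\delta\sum_t|e(t)|1_B(\varphi(t))+C\Big(\sum_{k\in\mathbb Z^n}\frac{e^{-\delta^2|k|^2}}{1+|k|^2}\big|S_N(1_Be^{i\pi k^Tx})\big|^2\Big)^{1/2}.$$
Use (6), with $\delta=0$ if $n=1$ and $\delta=m^{-1/n}$ if $n\ge2$ and $m\ge1$. If $n\ge2$ and $m<1$, use $\mathrm EY\le m$.

For (7), split $Q$ into $k$ equal intervals $I$, and let $c_I$ be a value of least modulus of $v$ on $\bar I$. Then
$$G_N(1_{B\cap I}v)\le\frac{S_N(1_{B\cap I})^2}{2\|1_{B\cap I}\|_N^2}+|S_N(1_{B\cap I}(v-c_I))|,\tag{8}$$
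where $0/0=0$. Since $e$ and $\varphi$ are independent, the expected supremum of the sum over $I$ is at most $\min(k,m)+C_K\ell\sqrt{m/k}$. Take $k=\lceil(\ell^2m)^{1/3}\rceil$. □

The dyadic shell of radius $2^j$ has probability $O(2^{-j\nu})$. Summing Lemma 3.1 over shells, as in Fournier and Guillin (2015), gives
$$\sup_v|S_N(v)|=o_P(N),\qquad\lim_{d\to\infty}\ \sup_{N\ge2}\ b_N^{-1}\,\mathrm E\sup_vG_N(1_{D^c}v)=0,\tag{9}$$
where $v$ ranges over the functions in $\mathrm{Lip}_K$ with $|v(0)|\le K$. The next lemma is a version, for unbounded regressors, of the consistency theorem of Roll et al. (2005).

**Lemma 3.2**
*There is a $K$ such that, with probability tending to one, all solutions $(\theta,h)$ of (2) belong to*
$$\mathcal X=\{(\theta,h):|\theta|\le K,\ h\in\mathrm{Lip}_1,\ |h(0)|\le K\}.$$
*This set is compact under locally uniform convergence. With probability tending to one, all solutions also belong to any given open neighborhood of $\mathcal X_0=\{(\theta,h)\in\mathcal X:h=g_\theta\text{ on }\Phi\}$.*

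**Proof:** For a solution, $v=h-g_\theta$ satisfies $G_N(v)\ge0$, and so $\|v\|_N^2\le4\sum e(t)^2$. Moreover, $v(x)$ differs from $v(0)+(\theta-\theta_0)^Tx$ by at most $2|x|$. By ergodicity, the sample second moment matrix of $(1,\varphi(t))$ has a positive definite limit. This bounds $\theta$ and $h(0)$.

Now (9) gives $\|v\|_N^2\le2S_N(v)=o_P(N)$. By compactness, there are $D$ and $\delta>0$ such that $\sup_{\Phi\cap D}|v|>\delta$ for all pairs outside the given neighborhood. For such a pair, $|v|>\delta/2$ on one of finitely many fixed balls of positive probability. This forces $\|v\|_N^2\ge cN$ with probability tending to one. □

In a small cube, the dependence in the data disappears.

**Lemma 3.3**
*For almost every $x$, the following holds for all cubes $Q_N\ni x$ with volume $|Q_N|\to0$.*

*(a) If $N|Q_N|$ is bounded, then $\{(\varphi(t),e(t)):t\le N,\ \varphi(t)\in Q_N\}$ is at total variation distance $o(1)$ from a Poisson process on $Q_N$ with intensity $Np(x)$ and independent marks distributed as $e(t)$.*

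*(b) If $N|Q_N|\to\infty$, and $w_N$ are uniformly bounded deterministic functions vanishing outside $Q_N$, then*
$$\frac1{N|Q_N|}\sum_{t\le N}w_N(\varphi(t))-\frac{p(x)}{|Q_N|}\int w_N\to0\quad\text{in }L^1.$$
*If also $|Q_N|^{-1}\int w_N^2\to s$, then $S_N(w_N)/\sqrt{N|Q_N|}$ converges in law, with its second moment, to a centered normal variable with variance $sp(x)$.*

**Proof:** At Lebesgue points with $p(x)=0$, the claims follow from first and second moments. Suppose that $p(x)>0$. Let $\beta_k(z)$ be the total variation distance between the law of $(\varphi(t))_{t\ge k}$ given $\varphi(0)=z$ and its unconditional law. Let $\pi_{k,j}(z)$ be the conditional probability that $|\varphi(t)-z|\le1/j$ for some $0<t<k$. By A1 and A3, $\beta_k\downarrow0$ as $k\to\infty$ and $\pi_{k,j}\downarrow0$ as $j\to\infty$, $P$-almost everywhere.

Let $x$ be such a point, and a Lebesgue point of $p$ and of all $p\beta_k$ and $p\pi_{k,j}$. Then
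$$\limsup_N\Pr\big(\varphi(t)\in Q_N\text{ for some }0<t\le\varepsilon/|Q_N|\ \big|\ \varphi(0)\in Q_N\big)\le\varepsilon p(x),\tag{10}$$
since the left side is at most $\pi_{k,j}(x)+\beta_k(x)+\varepsilon p(x)$ for all $k$ and $j$.

(a) Split time into $M$ equal blocks and discard the last $\lceil\sqrt N\rceil$ instants of each. In each block, keep only the last visit to $Q_N$. By (10), the expected number of visits lost is at most $C/M+o(1)$. By A1, the blocks are independent up to $o(1)$ in total variation. Each contributes at most one point, with probability at most $C/M$. By Le Cam's inequality, their union is within $C/M+o(1)$ of a Poisson process with the same intensity measure. That measure is within $C/M+o(1)$ of the stated one. Let $M\to\infty$.

(b) Use blocks of length $\lceil1/|Q_N|\rceil$. By the proof of (a), the number of visits in a block converges in law to a Poisson variable. Its mean also converges, so it is uniformly integrable. The block sums of $w_N$ are therefore uniformly integrable, and nonadjacent ones are asymptotically independent. Truncation and Chebyshev's inequality give the first claim.

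Applied to $w_N^2$, the first claim gives convergence of the conditional variance of the normalized sum. The Lindeberg condition follows from A2. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and (6) complete the proof. □

**Lemma 3.4**
*Let $h\in\mathrm{Lip}_1$, and let $A$ and $A_i$ be bounded open sets.*

*(a) If the $A_i$ are disjoint, $v_i=0$ outside $A_i$ and $h+v_i\in\mathrm{Lip}_1$, then $h+\sum v_i\in\mathrm{Lip}_1$.*

*(b) If $w\in\mathrm{Lip}_1$ and $|w-h|\le\delta$ on $\partial A$, then some function in $\mathrm{Lip}_1$ equals $h$ outside $A$ and is within $\delta$ of $w$ on $A$.*

*(c) If $v+a^Tx\in\mathrm{Lip}_1$ and $|a|\le1-\delta$, then $v$ clipped at $\pm\delta\operatorname{dist}(x,A^c)$ is admissible for $A$ and $a$.*

**Proof:** For (a), cut a segment where it leaves the sets containing its end points. For (b), clip $w$ between the smallest and largest 1-Lipschitz extensions of $h|_{A^c}$. On $A$, $w$ crosses these by at most $\delta$. Both (b) and (c) then follow because $\mathrm{Lip}_1$ is closed under maxima and minima. □

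For $h\in\mathrm{Lip}_1$, let $\mathcal H(h)=\int p^\gamma\Psi(\nabla h)$. On $\mathcal X_0$ we have $\mathcal H(h)=H(\theta)$. The next three subsections prove two bounds, for every $\varepsilon>0$.

- **(L)** If $h\in\mathrm{Lip}_s$ with $s<1$, then $\sup_{w\in\mathrm{Lip}_1}G_N(w-h)\ge b_N(\mathcal H(h)-\varepsilon)$ with probability tending to one.
- **(U)** Every $(\bar\theta,\bar h)\in\mathcal X_0$ has a neighborhood in $\mathcal X$ on which $\sup G_N(h-g_\theta)\le b_N(H(\bar\theta)+\varepsilon)$ with probability tending to one.

For $n\ge2$, (U) can be reduced further. The *cells of level $k$* are the dyadic cubes of side $2^{-k}$. For $n=2$, we instead use the triangles obtained by halving these squares along parallel diagonals. Let $\mathcal M_k$ denote averaging over the cells of level $k$, and put
$$\mathcal H_J(h)=\int p^\gamma\Psi(\mathcal M_J\nabla h),\qquad\varepsilon_J=\Psi(0)\|p^\gamma-\mathcal M_Jp^\gamma\|_{L^1}.$$
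Replacing $p^\gamma$ by $\mathcal M_Jp^\gamma$ and using Jensen's inequality gives
$$\mathcal H_k(h)\le\mathcal H_J(h)+\varepsilon_J,\qquad k\ge J.\tag{11}$$
Each $\mathcal H_J$ is continuous on $\mathcal X$, since cell averages of $\nabla h$ are boundary integrals of $h$. Also, $\mathcal H_J(h)\to\mathcal H(h)$ and $\varepsilon_J\to0$ as $J\to\infty$. In view of (9), (U) follows if, for all fixed $D$ and $J$,
$$\sup_{\mathcal X}\big[b_N^{-1}G_N(1_D(h-g_\theta))-\mathcal H_J(h)\big]\le\varepsilon_J+o_P(1).\tag{12}$$

### 3.2 Three or more regressors

The existence of $\Psi$ follows from superadditivity, as is usual in stochastic homogenization (Dal Maso and Modica, 1986). Strict concavity is obtained by moving the points that carry positive noise.

**Lemma 3.5**
*For $n\ge3$, $\Psi$ is well defined, finite, nonnegative, radial and strictly concave. For $s<1$,*
$$\mathrm E\sup_{|a|\le s}\big|R^{-n}Z((0,R)^n,a)-\Psi(a)\big|\to0.$$

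**Proof:** The proof of Lemma 3.1 applies to the Poisson process and gives $0\le\mathrm EZ((0,R)^n,a)\le CR^n$. By Lemma 3.4(a), $Z$ is superadditive over disjoint sets. Packing a large cube with copies of a fixed one shows that $R^{-n}\mathrm EZ$ converges to its supremum over $R$. By the law of large numbers, the negative part of $R^{-n}Z-\Psi(a)$ tends to zero in mean. Hence so does its modulus.

If $|a|,|a'|\le s$ and $|a-a'|\le\delta(1-s)$, then $(1-\delta)v$ is admissible for $a'$ whenever $v$ is admissible for $a$. A finite net therefore gives the uniformity. Packing with rotated cubes shows that $\Psi$ is radial, and convex combinations of admissible functions show that it is concave.

For strict concavity, let $a^+\ne a^-$ have midpoint $a$. Take $0<\tau<\delta<1$ and let $z$ be the vector of length $\tau$ in the direction of $a^+-a^-$. Put $s_i=1_{\{e_i>0\}}$ and $x_i^\pm=x_i\pm s_iz$. Each of the marked processes $(x_i^\pm,e_i)$ has the same law as $(x_i,e_i)$.

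Tile $\mathbb R^n$ with cubes of side $R_0$. Let $v^\pm$ be the sum over the tiles of the maximizers for the process $(x_i^\pm,e_i)$ and the slope $a^\pm$. Then $|v^\pm|\le R_0$, and $h^\pm(x)=v^\pm(x)+(a^\pm)^Tx$ is 1-Lipschitz. Define
$$w_i=\frac{h^+(x_i^+)+h^-(x_i^-)}2=a^Tx_i+\frac{v^+(x_i^+)+v^-(x_i^-)}2+\frac{s_i\tau|a^+-a^-|}2.$$
The parallelogram law gives $|w_i-w_k|\le(|x_i-x_k|^2+\tau^2)^{1/2}$. Let $\kappa=(1+\tau^2/\delta^2)^{-1/2}$ and
$$h(x)=\inf_k(\kappa w_k+|x-x_k|).$$
This function is 1-Lipschitz, and $|h(x_i)-\kappa w_i|\le\tau$. Furthermore, $h(x_i)=\kappa w_i$ unless another point is within distance $\delta$ of $x_i$. Such points have intensity at most $C\delta^n$, independently of the marks.

The values of $h(x)-\kappa a^Tx$ at the points $x_i$ are bounded by $R_0+2$. Clipping this function for $(0,R)^n$ as in Lemma 3.4(c) therefore changes the expected sum over that cube by $O(R^{n-1})$. Letting $R\to\infty$ and then $R_0\to\infty$, we obtain
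$$\Psi(\kappa a)\ge\frac\kappa2\Big(\Psi(a^+)+\Psi(a^-)+\tau|a^+-a^-|\,\mathrm E\max(e_1,0)\Big)-C\tau\delta^n .$$
Here $\mathrm E\max(e_1,0)>0$. Fix $\delta$ so small that the terms of first order in $\tau$ have a positive sum. Since $1-\kappa=O(\tau^2)$ and $\Psi$ is locally Lipschitz, a small $\tau$ gives $2\Psi(a)>\Psi(a^+)+\Psi(a^-)$. □

**Lemma 3.6**
*The bounds (L) and (U) hold for $n\ge3$.*

**Proof:** Consider the level $k=\lfloor n^{-1}\log_2N\rfloor-i$, for a fixed $i$. Define $Z_N(Q,a)$ like $Z$, but with the objective $S_N$. With $Q$ the cell containing $x$, put
$$\bar Z(x,a)=\frac{Z_N(Q,a)}{b_N|Q|},\qquad\bar Y(x)=\frac{Y(Q,Q)}{b_N|Q|}.$$
We claim that, for $s<1$,
$$\lim_{i\to\infty}\limsup_N\mathrm E\int_D\sup_{|a|\le s}|\bar Z(x,a)-p^\gamma\Psi(a)|\,dx=0,\tag{13}$$
$$\lim_{\tau\to\infty}\limsup_{i\to\infty}\limsup_N\mathrm E\int_D(\bar Y-\tau)_+\,dx=0.\tag{14}$$
Both variables are bounded by $C\sum_t|e(t)|1_Q(\varphi(t))$. By Lemma 3.3(a), this sum has asymptotically the law of its Poisson counterpart. It also has asymptotically the same mean, so it is uniformly integrable. For almost every $x$, the expectations may therefore be computed for the Poisson process.

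After scaling to unit intensity, the cube has side at least $2^ip(x)^{1/n}$. If $p(x)>0$, Lemma 3.5 gives the pointwise version of (13). For large $i$, the proof of Lemma 3.1 gives $\mathrm E\bar Y^2\le Cp(x)^{2\gamma}$ for the Poisson process, and hence the pointwise version of (14). Finally, $\bar Z\le2\bar Y$ and $\mathrm E\bar Y\le C(\mathcal M_kp)^\gamma$. This settles the case $p(x)=0$. It also justifies integration over $D$, because a power $\gamma<1$ of the maximal function of $p$ is locally integrable.

For a function $h$, let $h_k$ be, on each cell $Q$, the affine function with the same mean as $h$ and with slope $a_Q=\mathcal M_k\nabla h$. Put $\eta_Q=2^k\sup_Q|h-h_k|$.

*Lower bound.* Fix $h\in\mathrm{Lip}_s$. The numbers $\eta_Q$ are bounded, and by Rademacher's theorem they tend to zero at almost every $x$ as $N\to\infty$. On each $Q\subset D$, add the maximizer for $Z_N(Q,a_Q)$ to $h_k$. Correct the boundary values and join the pieces by Lemma 3.4(a,b). The result $w\in\mathrm{Lip}_1$ satisfies
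$$S_N(w-h)\ge\sum_QZ_N(Q,a_Q)-2^{1-k}\sum_Q\eta_Q\sum_t|e(t)|1_Q(\varphi(t)).$$
The last term has mean $o(N2^{-k})=o(b_N)$, and $\|w-h\|_N^2\le CN4^{-k}=o(b_N)$. Thus (13) gives (L) when $D$ and then $i$ are taken large.

*Upper bound.* Since $S_N(1_Dg_\theta)=O_P(\sqrt N)$ uniformly on $\mathcal X$, it suffices to bound $S_N(1_Dh)$. Write $h_k$ as the sum of $\mathcal M_0h$, the differences $\mathcal M_lh-\mathcal M_{l-1}h$ for $l\le k$, and a linear term on each cell. Then (6) gives
$$\mathrm E\sup_{\mathcal X}|S_N(1_Dh_k)|\le C\sqrt N\sum_{l=0}^k2^{l(n/2-1)}\le C2^{-i(n/2-1)}b_N.\tag{15}$$

Fix $0<\eta<\delta<1$ and call $Q$ *flat* if $\eta_Q\le\eta$. On a flat cell, clip $(1-\delta)(h-h_k)$ by Lemma 3.4(c). This changes it only on the layer $B_Q$ of width $2^{-k}\eta/\delta$ along $\partial Q$. Hence
$$(1-\delta)S_N(1_Q(h-h_k))\le Z_N(Q,(1-\delta)a_Q)+CY(Q,B_Q).$$
On other cells, the left side is at most $CY(Q,Q)$. If $F_k$ is the union of these other cells, then for any $\tau>0$,
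$$\begin{aligned}\frac{1-\delta}{b_N}S_N(1_D(h-h_k))\le{}&\int_D\bar Z(x,(1-\delta)\mathcal M_k\nabla h)\,dx+\frac C{b_N}\sum_QY(Q,B_Q)\\&+C\int_D(\bar Y-\tau)_+\,dx+C\tau|F_k|.\end{aligned}\tag{16}$$
By Lemma 3.1 and Hölder's inequality, the second term has mean at most $CP(\bigcup B_Q)^\gamma$. This tends to zero with $\eta/\delta$, uniformly in $k$.

To bound $|F_k|$, we use the principle that a Lipschitz function is nearly affine at most scales (Dorronsoro, 1985). There is an integer $m=m(\eta)$ such that the mean of $|\mathcal M_{k+m}\nabla h-\mathcal M_k\nabla h|^2$ exceeds $1/m$ on every cell that is not flat. Otherwise, rescaled counterexamples with $m\to\infty$ would have a subsequence converging uniformly, up to constants. The gradient of the limit would have the same mean on all dyadic subcubes. The limit would be affine, which is a contradiction.

Now average (16) over $i=i_0+m,\dots,i_0+Mm$. The corresponding martingale differences are orthogonal and $|\nabla h|\le1$. The average of $|F_k|$ is therefore at most $m|D|/M$, for every $h$. Choose, in this order, $\delta$ and $\eta$ small and $\tau$, $M$ and $i_0$ large. Then (11), (13)–(15) and the uniform continuity of $\Psi$ give (12). □

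### 3.3 Two regressors

For $n=2$, all scales between $N^{-1/2}$ and $N^{-1/4}$ contribute to the gain. We first construct $\Psi$. Picard iteration gives a smooth solution of
$$\chi(0)=1,\qquad\chi'(z)=-\frac12\Big(\int_0^1\chi(zt)^{-2}dt\Big)^{1/2}$$
for as long as $\chi>0$. Since $\chi'\le-1/2$, it reaches zero at some point $s_*^2$. The function $\psi(s)=\chi(s_*^2s^2)/s_*$ satisfies $\psi'\psi''/s=\psi^{-2}$ and $\psi(1)=0$. Thus $\Psi(a)=\psi(|a|)$ solves (3), and its Hessian is negative definite in the open disc.

Let $\Delta$ be a cell of level 0, divided into its $4^m$ cells of level $m$. Let $V$ be the space of piecewise affine functions that are continuous at the midpoints of the interior edges (Crouzeix and Raviart, 1973). Let $V^+\subset V$ consist of those with mean zero on each side of $\Delta$. Let $V^-\subset V^+$ consist of the continuous functions that vanish on $\partial\Delta$. Gradients are taken piecewise. For a linear form $\xi$ on $V^+$ and a positive definite matrix $A$, put
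$$q^\pm(\xi,A)=\max_{w\in V^\pm}\Big[\xi(w)-\frac1{2|\Delta|}\int_\Delta\nabla w^TA\nabla w\Big].$$
Let $\bar q^\pm(A)$ be its mean when $\xi$ is centered Gaussian with $\mathrm E\xi(w)^2=|\Delta|^{-2}\int w^2$.

**Lemma 3.7**
*With $\mu=m\log2$, we have $\bar q^\pm(A)/\mu\to1/(4\pi\sqrt{\det A})$ as $m\to\infty$, locally uniformly in $A$.*

**Proof:** Consider the eigenvalues of $\int\nabla w^TA\nabla w$ relative to $\int w^2$. Let $\mathcal N_m^\pm$ and $\mathcal N_m$ be their counting functions on $V^\pm$ and $V$. Then $2|\Delta|\bar q^\pm(A)$ is the sum of the inverse eigenvalues, which equals $\int_0^\infty\mathcal N_m^\pm(\lambda)\lambda^{-2}d\lambda$.

We use three standard facts about finite elements (Boffi, 2010; Brenner, 2003).

1. As $m\to\infty$, the $j$th eigenvalue on $V^-$ converges to the $j$th Dirichlet eigenvalue of $-\operatorname{div}(A\nabla)$ on $\Delta$.
2. The lower limit of the $j$th eigenvalue on $V$ is at least the $j$th Neumann eigenvalue. Indeed, sequences of bounded norm and energy are precompact in $L^2$, and their gradients converge weakly to the gradient of the limit because the jumps have mean zero.
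3. The first eigenvalue on $V^+$ is bounded away from zero, by the discrete Poincaré–Friedrichs inequality.

Cutting $\Delta$ into its cells of level $l\le m$, the min-max principle gives
$$4^l\mathcal N^-_{m-l}(4^{-l}\lambda)\le\mathcal N_m^-(\lambda)\le\mathcal N_m^+(\lambda)\le4^l\mathcal N_{m-l}(4^{-l}\lambda).$$
By Weyl's law, the Dirichlet and Neumann counting functions are both asymptotic to $\lambda|\Delta|/(4\pi\sqrt{\det A})$. Take a large $\Lambda$ and choose $l$ with $4^{-l}\lambda\in[\Lambda,4\Lambda)$. It follows that $\mathcal N_m^\pm(\lambda)$ has this form, with arbitrarily small relative error, for $\Lambda\le\lambda\le4^m/C_\Lambda$. The rest of the integral is bounded in $m$, by fact 3 and since $\dim V\le C4^m$.

This proves the limit. It is locally uniform because $\bar q^\pm$ is monotone and homogeneous in $A$. □

Fix $m$ and consider levels $k_j=k_0+jm$, $0\le j\le T$, where $2^{-k_0}=N^{-1/4+o(1)}$ and $2^{-k_T}\asymp N^{-1/2}$. Then
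$$b_N\sim\sqrt{NT\mu/(2\pi)}.$$
A cell $\Delta'$ of level $k_j$ is the image of $\Delta$ under a map $z\mapsto z_0\pm2^{-k_j}z$. Move $w\in V^+$ to $\Delta'$ and multiply it by $\pm2^{-k_j}$, so that its gradient is preserved. Call the result, extended by zero, $w_{\Delta'}$. For $x\in\Delta'$, define the linear form $\xi_j=\xi_j(x)$ by
$$\xi_j(w)=\frac{S_N(w_{\Delta'})}{\sqrt N|\Delta'|}.$$
A *slope martingale* is a sequence of vector fields on $D$ with $|a_j|\le1$ and $a_j=\mathcal M_{k_j}a_T$. It may depend on the data in any way. Write $\langle X_j\rangle=T^{-1}\sum_{j<T}\int_DX_j$.

**Lemma 3.8**
*Let $A(a)$ be positive definite and $\zeta(a)$ real, both continuous for $|a|\le1$. Then*
$$\lim_{\tau\to\infty}\limsup_N\mathrm E\big\langle|\xi_j|^21_{\{|\xi_j|>\tau\}}\big\rangle=0,\tag{17}$$
$$\mathrm E\sup\Big|\Big\langle c_j\,\zeta(a_j)\big[q^\pm(\xi_j,A(a_j))-p\,\bar q^\pm(A(a_j))\big]\Big\rangle\Big|\to0.\tag{18}$$
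*The supremum is over all slope martingales and all $c_j$ with $|c_j|\le1$ that are constant on the cells of level $k_0$.*

**Proof:** By (6), $\mathrm E|\xi_j|^2\le C\mathcal M_{k_j}p$, and the right side converges in $L^1$. Hence $o(T)$ levels may be discarded, and pointwise limits may be integrated. For any sequence $j=j(N)$ with $T-j\to\infty$, Lemma 3.3(b) shows that $\xi_j(x)$ converges in law, with second moments, to $\sqrt{p(x)}$ times the Gaussian form above. This gives (17).

Fix $l$. By orthogonality, $\sum_{j\ge l}\int_D|a_j-a_{j-l}|^2\le l|D|$. By (17) and uniform continuity, we may therefore replace $a_j$ by $a_{j-l}$ in (18). The expression is then a linear combination of the entries of $\xi_j\xi_j^T-p\Sigma$, where $\Sigma$ is the covariance of the Gaussian form. The coefficients are bounded and constant on the cells of level $k_{j-l}$.

We may thus replace $\xi_j\xi_j^T-p\Sigma$ by its mean over such a cell. By Lemma 3.3(b), the forms on its $4^{lm}$ subcells are asymptotically independent Gaussians. The expected norm of the mean is therefore asymptotically at most $C2^{-lm}p(x)$. Integrate and let $l\to\infty$. □

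**Lemma 3.9**
*The bounds (L) and (U) hold for $n=2$.*

**Proof:** Fix $D$ and a small $\varepsilon>0$. Put $\Psi_\varepsilon(a)=\Psi((1-\varepsilon)a)$ and $A(a)=-D^2\Psi_\varepsilon(a)$ for $|a|\le1$. By (3) and Lemma 3.7, $m$ can be fixed so that
$$\bar q^\pm(A(a))=(1+O(\varepsilon))\,\mu\Psi_\varepsilon(a)/(4\pi).$$
Constants in $O(\varepsilon)$ and $O(\sqrt\varepsilon)$ will not depend on $\varepsilon$ or $m$. Integrals are over $D$ unless another set is indicated. Define
$$\omega=(\mathcal M_{k_0}p+\varepsilon^2)^{1/2},\qquad\lambda_j=\omega\sqrt{(T-j+\varepsilon T)\mu/(2\pi)}.$$
Then $\sqrt T/\lambda_j$ is bounded, and for large $N$,
$$\lambda_j-\lambda_{j+1}=(1+o(1))\frac{\omega^2\mu}{4\pi\lambda_{j+1}},\qquad\sum_{j<T}\frac\mu{\lambda_{j+1}}\le\frac{6\sqrt{T\mu}}\omega,\qquad\int\frac{|p-\omega^2|}\omega\le\varepsilon|D|+o(1).$$
Together with (18), these give, for continuous $\zeta$ with values in $[0,1]$ and uniformly over slope martingales,
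$$\sum_{j<T}\int\zeta(a_j)\Big[\frac{q^\pm(\xi_j,A(a_j))}{\lambda_{j+1}}-(\lambda_j-\lambda_{j+1})\Psi_\varepsilon(a_j)\Big]=(O(\varepsilon)+o_P(1))\sqrt{T\mu}.\tag{19}$$

Suppose now that $h_j$ is affine on the cells of level $k_j$, that $a_j=\nabla h_j$ is a slope martingale, and that $h_{j+1}-h_j=(w_j)_{\Delta'}$ on each cell $\Delta'$ of level $k_j$. Here $w_j\in V^+$ depends on the cell. Put
$$B(a,z)=\Psi_\varepsilon(a)+\nabla\Psi_\varepsilon(a)^Tz-\Psi_\varepsilon(a+z),\qquad\Gamma_j=\xi_j(w_j)-\frac{\lambda_{j+1}}{|\Delta|}\int_\Delta B(a_j,\nabla w_j).$$
Since $\nabla w_j$ has mean zero, summation by parts gives the identity
$$\frac{S_N(1_D(h_T-h_0))}{\sqrt N}=\int\lambda_0\Psi_\varepsilon(a_0)-\int\lambda_T\Psi_\varepsilon(a_T)+\sum_{j<T}\int\big[\Gamma_j-(\lambda_j-\lambda_{j+1})\Psi_\varepsilon(a_j)\big].\tag{20}$$
For $a$ and $a+z$ in the closed disc, $B(a,z)\ge c|z|^2$. Moreover, $B(a,z)=(1+o(1))z^TA(a)z/2$ uniformly as $z\to0$.

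*Upper bound.* Take $2^{-k_0}\asymp N^{-1/4}\log N$. Let $h_j=I_jh$ be, on each cell of level $k_j$, the affine function with the same edge means as $h$. The divergence theorem gives $\nabla h_j=\mathcal M_{k_j}\nabla h$, and the increments belong to $V^+$. Thus (20) applies.

We always have $\Gamma_j\le C|\xi_j|^2/\lambda_{j+1}$. If $|\xi_j|\le T^{1/4}$, then $\Gamma_j>0$ forces $\sup|\nabla w_j|\le CT^{-1/4}$, since $V^+$ has fixed dimension. In this case,
$$\Gamma_j\le(1+o(1))\,q^+(\xi_j,A(a_j))/\lambda_{j+1}.$$
By (17), and (19) with $\zeta=1$, the last sum in (20) is at most $(O(\varepsilon)+o_P(1))\sqrt{T\mu}$. Since $\int|\omega-\sqrt p|\le\varepsilon|D|+o(1)$, we obtain, uniformly in $h$,
$$b_N^{-1}S_N(1_D(h_T-h_0))\le\int\sqrt p\,\Psi_\varepsilon(\mathcal M_{k_0}\nabla h)+O(\varepsilon)+o_P(1).\tag{21}$$

It remains to treat the other scales. We have
$$v=h-g_\theta=(h-h_T)+(h_T-h_0)-(r_0-I_0r_0)+I_0v.$$
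The first term is $O(N^{-1/2})$, and the third is bounded and deterministic. Both contribute $O_P(\sqrt N)$ to $S_N(1_Dv)$.

On a cell $\Delta'$ of level $k_0$, $I_0v$ is a value of least modulus of $v$ on that cell, plus an affine function of size $O(2^{-k_0})$. By (6), these affine functions together contribute $O_P(\sqrt N)$, uniformly on $\mathcal X$. As in (8), the constant and the term $-\frac12\|1_{\Delta'}v\|_N^2$ contribute at most $S_N(1_{\Delta'})^2/\|1_{\Delta'}\|_N^2$. At the $i$th visit to the cell, the conditional expected increase of this ratio is at most $1/i$. Its mean is therefore at most $1+\log N$, and its sum over the cells is $O_P(4^{k_0}\log N)=o_P(b_N)$.

Combining these estimates with (21) and (11), and letting $\varepsilon\to0$, proves (12).

*Lower bound.* Take $2^{-k_0}\asymp N^{-1/4}$ and $h\in\mathrm{Lip}_s$. Mollify $h$ with a symmetric, compactly supported kernel at scale $M2^{-k_0}$. Let $h_0$ be the piecewise affine interpolant of the result at the vertices of level $k_0$. For a large fixed $M$, we have $|\nabla h_0|\le s+C/M\le1$. Also, $|h_0-h|\le CM2^{-k_0}$, and $\nabla h_0\to\nabla h$ almost everywhere.

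Construct $h_{j+1}$ from $h_j$ inside $D$ as follows. If $|a_j|\le1-\varepsilon$ and $|\xi_j|\le T^{1/4}$, let $w_j\in V^-$ attain $q^-(\xi_j,\lambda_{j+1}A(a_j))$. Otherwise, let $w_j=0$. Since $|\nabla w_j|\le CT^{-1/4}$, all $h_j$ belong to $\mathrm{Lip}_1$ for large $N$. In the first case $\Gamma_j=(1+o(1))q^-(\xi_j,A(a_j))/\lambda_{j+1}$, and in the second $\Gamma_j=0$.

Choose $\zeta$ equal to one for $|a|\le1-2\varepsilon$ and zero for $|a|\ge1-\varepsilon$. Then $(1-\zeta)\Psi_\varepsilon\le\psi(1-3\varepsilon)$, and (17), (19) and (20) give
$$b_N^{-1}S_N(h_T-h_0)\ge\int\sqrt p\,\Psi(\nabla h)-O\big(\sqrt\varepsilon+\psi(1-3\varepsilon)\big)-o_P(1).$$
Finally, $S_N(h_0-h)=O_P(\sqrt N)$ and $\|h_T-h\|_N^2\le CN4^{-k_0}=o(b_N)$. Since $\psi(1)=0$, taking $D$ large and then $\varepsilon$ small proves (L). □

### 3.4 One regressor

Let $Z^+(R,a)$ be defined like $Z^-(R,a)$, but without boundary conditions on $v$. Stochastic integrals of Lipschitz functions are defined by integration by parts.

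**Lemma 3.10**
*For $n=1$ and $|a|<1$, $Z^\pm(R,a)/R\to\Psi(a)$ in $L^1$. The function $\Psi$ is finite, nonnegative, even and strictly concave.*

**Proof:** We have $0\le Z^-\le Z^+$, where $Z^-$ is superadditive and $Z^+$ is subadditive over intervals. The argument for (8) shows that $Z^+$ is integrable. Thus $Z^+/R$ is uniformly integrable, and $Z^-/R$ converges in $L^1$ as in Lemma 3.5.

Let $v$ attain $Z^+$. Since $tv$ is feasible for $0\le t\le1$, we have $\int v^2\le2Z^+$. As $v$ is 2-Lipschitz, $\sup|v|=O_P(R^{1/3})$. With probability tending to one, clipping $v$ by Lemma 3.4(c) therefore changes it only within $\sqrt R$ of the end points. This decreases $\int v^2$ and, by integration by parts, changes $\int v\,dW$ by $O_P(R^{3/4})$. So $Z^+/R$ has the same limit. Evenness follows by changing the signs of $v$ and $W$.

Let $a^-<a^+$ have midpoint $a$, and let $v$ attain $Z^-(R,a)$. By first order optimality, $v'+a$ maximizes a linear functional over the functions bounded by one with integral $aR$. A Lagrange multiplier for this constraint gives a constant $\kappa$ such that $J(x)=\int_0^xv-W(x)+\kappa$ satisfies $J\cdot(v'+a)=|J|$. For any constant $\tau$ and any $w$ admissible for a slope $\tilde a$,
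$$\int w\,dW-\tfrac12\int w^2\le\int(J+\tau)w'+\tfrac12\int v^2\le\int\big(|J+\tau|-\tilde a(J+\tau)\big)+\tfrac12\int v^2.$$
Equality holds for $w=v$, $\tilde a=a$ and $\tau=0$. Using $\pm\tau$ for $a^\pm$, with $\tau>0$, gives
$$Z^-(R,a^+)+Z^-(R,a^-)-2Z^-(R,a)\le\tau\Big(2\big|\{|J|<\tau\}\big|-(a^+-a^-)R\Big).\tag{22}$$

On an interval of length $\sqrt\tau$, the function $J+W$ is within $\tau$ of an affine function. Let $F$ be the fraction of this interval on which $|J|<\tau$. For any three points in that set, the middle value of $W$ is within $4\tau$ of the chord through the other two. By scaling, $\mathrm EF^3$ is at most the probability of this event for three uniform points in $[0,1]$, with tolerance $4\tau^{3/4}$. This tends to zero with $\tau$, uniformly in $R$. For a small fixed $\tau$ and large $R$, the mean of (22) is therefore at most $-cR$, which proves strict concavity. □

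**Lemma 3.11**
*The bounds (L) and (U) hold for $n=1$.*

**Proof:** Let $h$ be as in (L), let $\bar\theta$ be as in (U), and fix $\delta\in(0,1)$. Split $D$ into equal intervals $I$ of length $R_NN^{-1/3}$, where $R_N\to R$. Put
$$Z_N^-(I)=\sup\{G_N(v):v+h\in\mathrm{Lip}_1,\ v=0\text{ outside }I\},$$
$$Z_N^+(I)=\sup\{G_N(1_Iv):v+g_{\bar\theta}\in\mathrm{Lip}_{1+\delta}\}.$$
The sum of the $Z_N^-(I)$ is a lower bound for the supremum in (L). The sum of the $Z_N^+(I)$ bounds the gain on $D$ of every model with $|\theta-\bar\theta|<\delta$. Divided by $b_N$, these sums equal $\int_DZ_N^\pm(I(x))/R_N\,dx$, where $I(x)$ contains $x$.

Fix a point $x$ with $p(x)>0$ at which Lemma 3.3 holds, $h$ and $g_{\bar\theta}$ are differentiable, and $|g_{\bar\theta}'(x)|\le1$. Magnify both the argument and the value of $v$ by $N^{1/3}$. The objective becomes $\int v\,dW_N-\frac12\int v^2d\mu_N$, where $W_N$ jumps by $N^{-1/3}e(t)$ and $\mu_N$ has mass $N^{-2/3}$ at each regressor in $I(x)$. By Lemma 3.3(b), $\mu_N$ tends to $p(x)$ times Lebesgue measure. Donsker's theorem, applied conditionally on the regressors, gives $W_N\to\sqrt{p(x)}\,W$ in law.

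In a Skorokhod representation, the objectives converge uniformly on bounded sets of Lipschitz functions, and the maximizers stay bounded. The magnified $h$ and $g_{\bar\theta}$ converge, up to constants, to linear functions. Lemma 3.4(b) handles the boundary conditions. By Brownian scaling, $Z_N^\pm(I(x))$ thus converges in law to
$$Z^\pm\big((p(x)\kappa^2)^{1/3}R,\ a/\kappa\big),$$
where $(\kappa,a)=(1,h'(x))$ for the minus sign and $(\kappa,a)=(1+\delta,g_{\bar\theta}'(x))$ for the plus sign.

These variables are uniformly integrable by (8). Indeed, squares of normalized sums of independent copies of $e(t)$ are uniformly integrable, and the second term in (8) is bounded in $L^2$. By (7),
$$\mathrm EZ_N^\pm(I)/R_N\le C(P(I)/|I|)^{1/3}+1/R_N.$$
As in Lemma 3.6, this handles the points with $p(x)=0$ and permits integration over $D$. Let $N\to\infty$ and then $R\to\infty$. By Lemma 3.10, the normalized sums converge in $L^1$ to $\int_D(p\kappa^2)^{1/3}\Psi(a/\kappa)$. Taking $\delta$ small and $D$ large, and using (9), proves both bounds. □

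### 3.5 The limit of the linear part

We return to general $\sigma$ and $L$.

**Theorem 3.1**
*Consider data from the system (1), and suppose that A1–A4 hold. Then the function $H$ in (4) has a unique maximizer $\theta^*$ on $\Theta$. For every choice of solutions to (2),*
$$\hat\theta_N\to\theta^*\quad\text{in probability as }N\to\infty,$$
*and*
$$NV_N=\sum_{t=1}^Ne(t)^2-2b_NH(\theta^*)+o_P(b_N).\tag{23}$$

**Proof:** Normalize as before. The function $H$ is continuous and strictly concave on the compact convex set $\Theta$, so $\theta^*$ exists and is unique. Let $G_N^*$ be the maximum in (5).

For $0<\tau<1$, put $\theta=(1-\tau)\theta^*+\tau\theta_0$. By A4, $g_\theta$ agrees on $\Phi$ with some $h\in\mathrm{Lip}_s$, $s<1$. All regressors lie in $\Phi$ almost surely. Applying (L) and letting $\tau\to0$ gives $G_N^*/b_N\ge H(\theta^*)-o_P(1)$.

Fix $\varepsilon>0$. Cover the compact set $\mathcal X_0$ with finitely many open neighborhoods from (U), around points $(\theta_i,h_i)$. Shrink them in advance so that $|\theta-\theta_i|<\varepsilon$ on the $i$th one. By Lemma 3.2, with probability tending to one, every solution lies in one of them, and for that one
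$$H(\theta^*)-\varepsilon\le G_N^*/b_N\le H(\theta_i)+\varepsilon\le H(\theta^*)+\varepsilon.$$
This proves (23). It also places $\hat\theta_N$ within $\varepsilon$ of $\{\theta\in\Theta:H(\theta)\ge H(\theta^*)-2\varepsilon\}$. This set shrinks to $\theta^*$ as $\varepsilon\to0$. □

The main consequences do not require a formula for $\psi$.

**Corollary 3.1**
*Under A1–A4, the limit has the following properties.*

1. *$|\theta^*-\theta_0|\le L_0$.*
2. *Suppose that $\Phi$ is convex or that $L\ge2L_0$. Then $\theta^*$ belongs to the smallest closed convex set $\mathcal G$ that contains $\nabla f_0(x)$ for almost every $x\in\Phi$. In particular, if $z^T\nabla r_0=0$ almost everywhere on $\Phi$, then $z^T\hat\theta_N\to z^T\theta_0$ in probability.*
3. *If $n=2$, then $\theta^*\to\int\sqrt p\,\nabla f_0\big/\int\sqrt p$ as $L\to\infty$.*

**Proof:** Suppose that $\theta^*$ lies outside a closed convex set containing the gradients. Its projection $\theta'$ on that set is strictly closer to every gradient. Since $\psi$ is strictly decreasing, this contradicts optimality, provided that $\theta'\in\Theta$.

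For the first claim, use the ball of radius $L_0$ around $\theta_0$. Then $\theta'$ lies between $\theta_0$ and $\theta^*$, so it belongs to $\Theta$.

For the second, use $\mathcal G$. If $L\ge2L_0$, then $|\theta'-\theta_0|\le L_0\le L-L_0$. If $\Phi$ is convex, the inequality $|\nabla f_0-\theta'|\le|\nabla f_0-\theta^*|\le L$ makes $g_{\theta'}$ $L$-Lipschitz on $\Phi$. In both cases $\theta'\in\Theta$.

For the third, $L^2(\Psi(0)-\Psi(z/L))\to|\psi''(0)||z|^2/2$ locally uniformly. For large $L$, the ball of radius $L_0$ around $\theta_0$ lies in $\Theta$ and contains $\theta^*$. Thus $\theta^*$ tends to the minimizer of $\int\sqrt p\,|\nabla f_0-\theta|^2$. □

**Remark 3.1.** No estimator can guarantee an error below $L_0$, since a linear system can be written in the form (1) with any $\theta_0$ at distance $L_0$ from its coefficient vector. The QP attains this bound without knowing $L_0$, although $\Theta$ has diameter at least $2(L-L_0)$.

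## 4 Examples

In both examples the data are taken in stationarity. They form aperiodic, positive Harris recurrent Markov chains, since the dynamics are bounded perturbations of stable linear systems driven by Gaussian noise. Such chains are $\beta$-mixing (Bradley, 2005). The regressors have positive densities and moments of all orders, and A1–A3 hold.

**Example 4.1**

Consider the closed loop system
$$y(t)=u(t-1)+\alpha\cos y(t-1)+e(t),\qquad u(t)=\delta\big(\cos y(t)+z(t)\big),$$
where $e$ and $z$ are independent standard Gaussian white noises and $0<\alpha,\delta\le1$. With $\varphi(t)=(-y(t-1),u(t-1))^T$, we have $\theta_0=(0,1)^T$ and $L_0=\alpha$.

Let $\kappa=\min_b\mathrm E(\cos y(t)-by(t))^2$. The density of $y(t)$ on $[-\pi,\pi]$ is bounded below uniformly in $\alpha$ and $\delta$, and hence so is $\kappa$. The linear least squares estimate of the input gain converges to
$$1+\frac\alpha\delta\cdot\frac\kappa{1+\kappa}.$$
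With $\delta=\alpha^2$, its error grows without bound as the nonlinearity vanishes. By Corollary 3.1, the gain estimated by (2) converges to the true value 1 for every $L>\alpha$. The method has not been told that the input enters linearly.

**Example 4.2**

Roll et al. (2005) simulated the system
$$y(t)=-y(t-1)-0.2y(t-2)+u(t-1)+\arctan\big(u(t-1)+y(t-1)\big)+\sin y(t-2)+e(t)$$
and tried $L=1.4$, $\sqrt3$ and $4$. Let $u$ and $e$ be independent Gaussian white noises, and let $\varphi(t)=(-y(t-1),-y(t-2),u(t-1))^T$. The gradients of $f_0$ lie in the rectangle
$$\{(1-a,\ 0.2+b,\ 1+a)^T:0\le a\le1,\ |b|\le1\}.$$
Taking its center as $\theta_0$ gives $L_0=\sqrt{3/2}<1.4$. Theorem 3.1 therefore applies to (2) for all three values of $L$, when the additional amplitude bound used in their experiment is omitted. The linear estimate converges to a point of the rectangle. In particular, the sum of its first and third components converges to 2.

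## 5 Discussion

The QP contains no penalty, and on noise-free data every point of $\Theta$ is optimal. With noise, the estimator behaves as if the nonlinear part were penalized by $-\int p^\gamma\psi(|\nabla h|/L)$. The noise level only multiplies this penalty. Apart from its effect on $p$, it therefore has no influence on $\theta^*$. For $n\le2$, the same is true of the shape of the noise distribution.

A related phenomenon is known in the calibration of computer models. Tuo and Wu (2016) show that a version of the Kennedy–O'Hagan method selects the parameter whose discrepancy has the smallest kernel norm. There the norm is part of the criterion, whereas here the selecting functional is produced by the noise and a hard constraint.

Some questions remain. The convergence is proved in probability and without a rate. For $n\ne2$, $\psi$ is defined by a limit, and we have no closed form for it. The theorem also does not cover additional amplitude bounds on the nonlinear part, or feedback when $n=1$.

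## 6 Conclusions

The linear part of a Lipschitz-constrained NARX model has been studied in the case where the Lipschitz bound is too large for this part to be identifiable. Under A1–A4, its estimate converges to the maximizer of a strictly concave functional, which also determines the leading term of the overfit. The limit is within $L_0$ of the true linear part for every $L>L_0$. If the support is convex or $L\ge2L_0$, the limit is in the closed convex hull of the local linearizations, and coefficients of regressors that enter linearly are estimated consistently.
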